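\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title{Exact non-dominated sorting in linear expected time\\ for bounded densities in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calder, Esedo\=glu and Hero sort $n$ random points approximately into Pareto fronts in time $O(n)$, by solving a Hamilton--Jacobi equation in one upwind sweep. We show that the exact fronts can be found at the same asymptotic cost. In every fixed dimension $d$, we give a deterministic multilevel sweep that is correct on all inputs. On a machine that can take integer parts, it runs in expected time $O(n)$ on independent samples from any bounded density on $[0,1]^d$. If the density is at most $\phi$, the expected time is $O(n\log^{\max\{d-1,2\}}(2\phi))$. The same bound holds for sequentially generated points and for vectors of pairwise dissimilarities, provided their conditional densities are at most $\phi$. With comparisons alone, the expected time for independent samples from a bounded density is $O(n\log n)$, which is optimal.
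\end{abstract}

\section{Introduction}

Non-dominated sorting ranks a finite set $\X\subset\R^d$ by means of the componentwise partial order. The minimal elements of $\X$ form the first Pareto front $\F_1$, the minimal elements of what remains form $\F_2$, and so on. A point of $\F_k$ has rank $k$. Many evolutionary algorithms for multiobjective optimization compute these ranks in every generation~\cite{deb}, and the ranks also serve as a depth function in anomaly detection~\cite{hsiao}. In computational geometry the task is known as the layers-of-maxima problem.

The rank of $x$ is also the length of a longest chain ending at $x$. Let $u_n(p)$ be the length of a longest chain below $p$ among $n$ independent samples from a density $f$. For the uniform density on a cube, the number of fronts is asymptotic to $c_dn^{1/d}$ for a constant $c_d$~\cite{hammersley,bw}. Calder, Esedo\=glu and Hero~\cite{ceh1} proved, under regularity assumptions on $f$, that $n^{-1/d}u_n$ converges to $c_dd^{-1}U$, where $U$ is the monotone viscosity solution of
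\[
\text{(P)}\qquad U_{x_1}\cdots U_{x_d}=f\ \text{ in }(0,\infty)^d,\qquad U=0\ \text{ on the boundary}.
\]
In~\cite{ceh2} they turned this limit into an algorithm, called PDE-based ranking. It estimates $f$, solves (P) by visiting each point of a grid once, and then assigns approximate ranks to all samples in time $O(n)$. Later work gave better schemes~\cite{calder}, a streaming version~\cite{aco}, and rates for the continuum limit~\cite{cook}.

The reason to accept approximate ranks is the cost of exact ones. The standard bound is $O(n\log^{d-1}n)$~\cite{jensen}, which improves to $O(n\log^{d-2}n\log\log n)$ with integer data structures once the coordinates are sorted~\cite{hs,buzdalov}. For $d=3$ there are algorithms with running times $O(n\log n)$~\cite{bg} and, for integer data, $n(\log\log n)^{O(1)}$~\cite{nekrich}. Banerjee and Richards~\cite{br} give subquadratic bounds that are polynomial in $d$. For random points with independent coordinates, the \emph{first} front has long been known to be computable in linear expected time~\cite{bkst,bcl}. We know of no such result for the full sorting when $d\ge3$, even for the uniform distribution. One obstacle is that a uniform sample has on the order of $n\log^{d-1}n$ comparable pairs with no point between them, so it is too expensive even to inspect the immediate predecessors of every point.

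In this paper we give an exact algorithm whose expected running time is linear, in every fixed dimension, for independent samples from any bounded density on $[0,1]^d$. The density need not be known, continuous or bounded below. This includes all densities covered by the convergence theorem of~\cite{ceh2}. The algorithm sorts each coordinate, which takes linear expected time if integer parts are available, and from then on uses only the $d$ resulting orders.

Behind this is a bound that holds for every input (Theorem~\ref{thm:det}). Given the coordinate orders, the running time is
\[
O\Big(n\log^{\omega}\big(2+\kappa+\ell n^{-1/d}\big)\Big),\qquad \omega=\max\{d-1,2\},
\]
where $\ell$ is the number of fronts and $\kappa$ measures how often two points share a box of volume about $1/n$. For densities at most $\phi$ this gives expected time $O(n\log^\omega(2\phi))$ (Theorem~\ref{thm:random}). Independence can be replaced by bounds on conditional densities. In this form the result applies to the two kinds of dependent data that motivate~\cite{ceh2}: populations produced by an evolutionary algorithm, and pairwise dissimilarities (Theorem~\ref{thm:dyads}).

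The algorithm keeps the upwind sweep of~\cite{ceh2}, and it uses the histogram equalization suggested there, but it does not solve (P). It also draws on two classical ideas: cells that hold a bounded number of points on average~\cite{bwy}, and divide and conquer with small summaries~\cite{bs,bkst}. What is new is a local certificate that distant points cannot affect a rank, and a proof that almost every point has such a certificate close by.

Section~\ref{sec:scheme} describes the scheme and proves that it is correct. Section~\ref{sec:complexity} bounds its running time on an arbitrary input. Section~\ref{sec:fast} treats random data, and includes a lower bound for comparison algorithms and a method for ranking new samples. The standard data structures that we use are recalled in the Appendix.

\section{Sorting scheme}\label{sec:scheme}

We begin with notation. The dimension $d\ge2$ is fixed, and $C$ denotes a constant that depends only on $d$ unless we say otherwise. We write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if $x_i<y_i$ for all $i$. Deleting coordinate $i$ of $x$ gives the point $x^{(i)}\in\R^{d-1}$. We put $\lg N=\log_2(2+N)$ and $\omega=\max\{d-1,2\}$.

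Time is measured on a random access machine with words of $O(\log n)$ bits, which can also compare two real coordinates at unit cost. When we say that \emph{integer parts} are available, we mean that $\lfloor Nx_i\rfloor$ can be found at unit cost for a coordinate $x_i\in[0,1)$ and an integer $N=O(n)$.

Let $\X\subset[0,1)^d$ consist of $n\ge2$ points, no two of which share a coordinate.\footnote{This holds almost surely in all our random models. In general, merge equal points and break ties in each coordinate lexicographically. The resulting $d$ orders define the same partial order.} Let $r(x)$ be the rank of $x\in\X$, let $\ell$ be the number of fronts, and define
\[
v(p)=\max\{r(y):y\in\X,\ y<p\}\qquad(p\in\R^d).
\]
A maximum over the empty set is $0$ and a minimum over it is $\infty$. The function $v$ is nondecreasing for $\leqq$, takes values in $\{0,\dots,\ell\}$, and satisfies
\begin{equation}\label{eq:dp}
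r(x)=v(x)+1\qquad(x\in\X).
\end{equation}

Let $q$ be the least integer with $2^{dq}\ge n$, and set $m=2^q$ and $h=1/m$. Thus $n\le m^d<2^dn$. For $0\le j\le q$, the \emph{cubes of level $j$} are the sets $2^jh\,(a+[0,1)^d)$, $a\in\Z^d$, contained in $[0,1)^d$. Cubes of level $0$ are called \emph{cells}. Every other cube has $2^d$ children, and there are $O(n)$ cubes in all. We write $Q_j(p)$ for the cube of level $j$ containing $p$.

For a cube $Q$ and a direction $i$, define
\begin{align*}
\alpha_i(Q,p)&=\max\{r(y):y\in\X\cap Q,\ y^{(i)}<p^{(i)}\},\\
\beta_i(Q,p)&=\min\{r(z):z\in\X\cap Q,\ z^{(i)}>p^{(i)}\}.
\end{align*}
The first function carries ranks out of $Q$ through its upper face in direction $i$. The second will bound the ranks that can enter from far away in direction $i$.

Neither function requires all the points of $Q$. Define a strict partial order on $\X$ by
\[
y\prec_i z\quad\Longleftrightarrow\quad y^{(i)}<z^{(i)}\ \text{ and }\ r(y)\ge r(z).
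\]
Let $S_i^-(Q)$ and $S_i^+(Q)$ be the sets of minimal and maximal elements of $\X\cap Q$ for $\prec_i$. We call these $2d$ sets the \emph{skylines} of $Q$. If $y$ is admissible in the definition of $\alpha_i(Q,p)$, then so is any $y'\prec_i y$ in $Q$, and $r(y')\ge r(y)$. Hence $\alpha_i(Q,\cdot)$ is unchanged when $\X\cap Q$ is replaced by $S_i^-(Q)$. In the same way, $S_i^+(Q)$ determines $\beta_i(Q,\cdot)$.

If $Q$ is not a cell, then $S_i^-(Q)$ is the set of minimal elements of $\bigcup_{Q'}S_i^-(Q')$, where $Q'$ runs over the children of $Q$. A point $y$ of this union fails to be minimal exactly when the largest rank among its points $y'$ with $y'^{(i)}<y^{(i)}$ is at least $r(y)$. Suppose that the union has $N$ points. By Lemma~\ref{lem:trees}(i) in the Appendix, we can find $S_i^-(Q)$ in time $O(1+N\lg^{\omega-1}N)$, and store it so that $\alpha_i(Q,p)$ can be evaluated in time $O(\lg^{\omega-1}N)$. The same holds for $S_i^+(Q)$ and $\beta_i$. For a cell we start from all of its points.

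The following procedure evaluates $v(p)$ by looking at larger and larger cubes around $p$.

\begin{algorithm}[Search at $p$]\label{alg:search}
Start with
\begin{equation}\label{eq:start}
\lambda=\max\{r(y):y\in\X\cap Q_0(p),\ y<p\},\qquad \mu_1=\dots=\mu_d=\infty.
\end{equation}
For $j=1,\dots,q$, perform the following \emph{step $j$}.
\begin{enumerate}
\item Consider each child $Q'$ of $Q_j(p)$ of the form $Q_{j-1}(p)-2^{j-1}h\,a$ with $a\in\{0,1\}^d$. For each $i$ with $a_i=1$, set
\[
\lambda\leftarrow\max\{\lambda,\alpha_i(Q',p)\},\qquad \mu_i\leftarrow\min\{\mu_i,\beta_i(Q',p)\}.
\]
\item If $\lambda\ge\max_i\mu_i$, or if $j=q$, stop and return $\lambda$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Certificate]\label{lem:cert}
After every step of the search,
\begin{equation}\label{eq:cert}
\lambda\le v(p)\le\max\{\lambda,\ \mu_1-1,\dots,\mu_d-1\}.
\end{equation}
The search returns $v(p)$.
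\end{lemma}

\begin{proof}
Every $y<p$ in $Q_j(p)\setminus Q_{j-1}(p)$ lies in a child $Q'$ considered in step $j$, with $a\ne0$. If $a_i=1$, then all points $y\in Q'$ have $y_i<p_i$, so for them $y<p$ is equivalent to $y^{(i)}<p^{(i)}$. By induction, after step $j$ we have
\[
\lambda=\max\{r(y):y\in\X\cap Q_j(p),\ y<p\}.
\]
In particular $\lambda\le v(p)$, with equality if $j=q$.

Now let $y\in\X\setminus Q_j(p)$ satisfy $y<p$. There is a direction $i$ in which $y_i$ is smaller than coordinate $i$ of every point of $Q_j(p)$. If $\mu_i<\infty$, there is $z\in\X\cap Q_j(p)$ with $z^{(i)}>p^{(i)}$ and $r(z)=\mu_i$. Then $y_i<z_i$ and $y^{(i)}<p^{(i)}<z^{(i)}$. So $y<z$, and $r(y)\le\mu_i-1$. This proves \eqref{eq:cert}, which forces $\lambda=v(p)$ whenever $\lambda\ge\max_i\mu_i$.
\end{proof}

\begin{algorithm}[Multilevel sweep]\label{alg:sweep}
Distribute the points among the cells, and process the cube $[0,1)^d$. A cube $Q$ is processed as follows.
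\begin{enumerate}
\item If $Q$ is a cell, take its points $x$ in increasing order of $x_d$. For each one, run the search at $x$ and set $r(x)$ equal to the result plus one.
\item If $Q$ is not a cell, process its children in lexicographic order.
\item In either case, compute and store the skylines of $Q$.
\end{enumerate}
\end{algorithm}

Inside a cell we obtain the starting value \eqref{eq:start} in the usual way. We build the structure of Lemma~\ref{lem:trees}(ii) on the points $y^{(d)}$, $y\in\X\cap Q$, with all weights zero, and raise the weight of $y^{(d)}$ to $r(y)$ when that rank is found. A query at $x^{(d)}$ then gives $\lambda$. The cost is $O(\lg^\omega|\X\cap Q|)$ per point.

Every cube consulted in step $j$ of the search at $x$ is a lexicographically earlier sibling of $Q_{j-1}(x)$, so it has already been processed. By Lemma~\ref{lem:cert}, \eqref{eq:dp} and induction along the sweep, Algorithm~\ref{alg:sweep} computes every rank exactly. Recording which point attains $\lambda$ also gives a longest chain ending at each point.

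Finally, define the \emph{equalized} points by
\[
\bar x_i=\frac1n\,\#\{y\in\X:y_i<x_i\},\qquad \bar\X=\{\bar x:x\in\X\}.
\]
Equalization does not change any rank. The \emph{equalized sweep} is Algorithm~\ref{alg:sweep} applied to $\bar\X$. Its input is just the $d$ coordinate orders of $\X$, and it uses only integer arithmetic.

\section{Complexity of the scheme}\label{sec:complexity}

The analysis uses a family of anisotropic grids, which the algorithm never constructs. Fix a direction $i$ and an integer $t\ge0$ with $(2d-1)t\le q$, and put $k=2^t$. Partition $[0,1)^d$ by a regular grid into half-open boxes, called \emph{tubes}, with side $k^{2d-1}h$ in direction $i$ and side $h/k$ in the other directions. Cut every side of every tube into $k$ equal parts, and call the resulting boxes \emph{bricks}. A brick has side $k^{2d-2}h$ in direction $i$ and side $h/k^2$ in the other directions, so its volume is $h^d$. Let $\G_{i,t}$ be the set of these $m^d$ bricks. For $t=0$ the bricks are the cells.

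The \emph{collision number} of $\X$ is
\begin{equation}\label{eq:kappa}
\kappa=\max_{i,t}\ \frac{1}{(1+t)^2\,n}\sum_{B\in\G_{i,t}}|\X\cap B|^2 .
\end{equation}
It satisfies $1\le\kappa\le n$. The factor $(1+t)^{-2}$ is included so that $\E\kappa$ can be bounded by a convergent sum.

Here is the plan of the proof. The function $v$ increases at most $\ell$ times along any increasing path, so it is constant on most cross-sections of thin tubes. Two points of a tube on opposite sides of such a cross-section have their ranks in the order of their $i$th coordinates, even if the points are incomparable. If the data are well spread, most points have suitably placed neighbors of this kind on both sides. These neighbors stop the search and remove the point from the skylines. The work done at level $j$ therefore decays geometrically in $j$.

\subsection{Analysis of the scheme}

Fix $i$ and $t$. The \emph{section} of a tube at height $c$ is the intersection of its closure with the hyperplane $\{p_i=c\}$. A section is \emph{flat} if $v$ takes the same value at its least and greatest corners. If a brick occupies the range $[c,c')$ in direction $i$, its \emph{lower} and \emph{upper sections} are the sections of its whole tube at heights $c$ and $c'$.

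Index the bricks of a tube by $\{1,\dots,k\}^d$. A \emph{skew diagonal} is a maximal sequence of these bricks in which each step adds $1$ to index $i$ and subtracts $1$ from all other indices. The skew diagonals partition the bricks of the tube, and there are $k^d-(k-1)^d\le dk^{d-1}$ of them.

A brick is \emph{occupied} if it meets $\X$. It is \emph{left-good} if its lower section is flat and some earlier brick on its skew diagonal is occupied. It is \emph{right-good} if its upper section is flat and some later brick on its skew diagonal is occupied. An occupied brick is \emph{bad} unless it is both left-good and right-good.

\begin{lemma}\label{lem:bad}
The fraction of bricks in $\G_{i,t}$ whose lower section is not flat is at most $(d-1)\ell/(mk)$, and the same holds for upper sections. The number of bad bricks is at most
\[
2d\Big(1+\frac{\ell}{m}\Big)\frac{m^d}{k}.
\]
\end{lemma}

\begin{proof}
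The sections at a given height form a $(d-1)$-dimensional array of side $mk$. This array is the union of at most $(d-1)(mk)^{d-2}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal, the greatest corner of each section is the least corner of the next. Since $v$ is monotone with values in $\{0,\dots,\ell\}$, at most $\ell$ sections on a diagonal are not flat. So at each height the fraction of sections that are not flat is at most $(d-1)\ell/(mk)$. The bricks with a given range in direction $i$ are shared equally among these sections, which proves the first claim.

A bad brick with two flat sections is the first or the last occupied brick on its skew diagonal. There are at most $2dk^{d-1}$ such bricks among the $k^d$ bricks of a tube. Adding the bounds proves the second claim.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
Let $J=(2d-1)t\le q$.
\begin{enumerate}
\item[(i)] If $p$ lies in a left-good brick of $\G_{i,t}$ for every $i$, then the search at $p$ performs no step after step $J$.
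\item[(ii)] If $x\in\X$ lies in a brick of $\G_{i,t}$ that is not bad, then $x\notin S_i^-(Q_j(x))\cup S_i^+(Q_j(x))$ for all $j\ge J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $z\in\X$ and $p$ lie in the same tube, and that this tube has a flat section at a height $c$ with $z_i<c\le p_i$. Let $s^-$ and $s^+$ be the least and greatest corners of that section. Tubes are half-open, so $z<s^+$ and $s^-\leqq p$. Therefore
\begin{equation}\label{eq:cut}
r(z)\le v(s^+)=v(s^-)\le v(p).
\end{equation}
Note also that every tube is contained in a cube of level $J$.

(i) Fix $i$, and take $z\in\X$ in a brick that precedes the brick of $p$ on its skew diagonal. Then $z^{(i)}>p^{(i)}$, and $r(z)\le v(p)$ by \eqref{eq:cut}. The points $z$ and $p$ lie in different cells, because bricks have dyadic length at least $h$ in direction $i$. In each other direction they lie in the same dyadic interval of length $h$. Let $j$ be the least level with $z\in Q_j(p)$. Then $1\le j\le J$, and $z$ lies in the child $Q_{j-1}(p)-2^{j-1}h\,e_i$, where $e_i$ is the $i$th basis vector. After step $j$ we therefore have $\mu_i\le r(z)\le v(p)$.

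If the search reaches step $J$, then after that step $\mu_i\le v(p)$ for all $i$. By \eqref{eq:cert}, $\lambda=v(p)\ge\max_i\mu_i$, and the search stops.

(ii) Take points $z^-$ and $z^+$ of $\X$ in an earlier and a later brick on the skew diagonal of $x$. Both belong to $Q_j(x)$, and $(z^+)^{(i)}<x^{(i)}<(z^-)^{(i)}$. Applying \eqref{eq:cut} at the lower and upper sections gives
\[
r(z^-)\le v(x)<r(x)\le v(z^+)<r(z^+).
\]
Hence $z^+\prec_i x\prec_i z^-$, and $x$ is neither minimal nor maximal.
\end{proof}

We next pass from counting bricks to counting points. For $K\ge1$, call a set of $n$ points \emph{$K$-spread} if, for all $i$, $t$ and $\theta>0$, every family of at most $\theta m^d$ bricks of $\G_{i,t}$ contains at most
\begin{equation}\label{eq:spread}
K(1+t)\,\theta^{1/(d+2)}\,n
\end{equation}
of its points. Equalization may increase the collision number, but this weaker property survives it.

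\begin{lemma}\label{lem:spread}
If $\X$ has collision number $\kappa$, then both $\X$ and $\bar\X$ are $C\sqrt\kappa$-spread.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and \eqref{eq:kappa}, for any $\theta>0$, a family of at most $\theta m^d$ bricks contains at most
\begin{equation}\label{eq:cs}
C(1+t)\sqrt{\kappa\theta}\;n
\end{equation}
points of $\X$. In checking \eqref{eq:spread} we may assume that $\theta\le1$, so the claim for $\X$ follows.

For $\bar\X$, fix the grid $\G_{i,t}$ and put $R=\theta^{-1/(d+2)}$. Consider a direction $i'$, in which the grid has $N$ intervals. We have $N\le k^2m\le m^2<2^dn$. So each interval contains $\bar x_{i'}$ for at most $n/N+1\le Cn/N$ points $x$.

Link an interval $I$ to an interval $I'$ if some $x\in\X$ has $\bar x_{i'}\in I$ and $x_{i'}\in I'$. As $x_{i'}$ increases, neither interval moves to the left, so there are fewer than $2N$ links. Hence at most $2N/R$ intervals $I$ are linked to more than $R$ intervals. Discard all points $x$ for which $\bar x_{i'}$ lies in such an interval, and do this for every $i'$. At most $Cn/R$ points are discarded.

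The remaining points whose images lie in one given brick come from at most $R^d$ bricks. By \eqref{eq:cs}, a family of at most $\theta m^d$ bricks therefore contains at most
\[
Cn/R+C(1+t)\sqrt{\kappa R^d\theta}\;n\le C\sqrt\kappa\,(1+t)\,\theta^{1/(d+2)}\,n
\]
points of $\bar\X$.
\end{proof}

\subsection{Running time of the scheme}

\begin{proposition}\label{prop:time}
Let $\X$ be $K$-spread and have $\ell$ fronts. Once its points are distributed among the cells, Algorithm~\ref{alg:sweep} takes time at most $Cn\log^\omega(2+K+\ell/m)$.
\end{proposition}

\begin{proof}
Put
\[
\Lambda=K\Big(1+\frac\ell m\Big),\qquad \gamma=\frac1{2(d+2)(2d-1)},\qquad N_j(x)=|\X\cap Q_j(x)|.
\]
For $0\le j<q$, let $D_j$ be the set of $x\in\X$ that belong to a skyline of $Q_j(x)$ or whose search performs step $j+1$. Take $t=\lfloor j/(2d-1)\rfloor$. By Lemma~\ref{lem:local}, every point of $D_j$ lies in a bad brick of $\G_{i,t}$ for some $i$. Lemma~\ref{lem:bad} and \eqref{eq:spread} give
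\begin{equation}\label{eq:active}
|D_j|\le C\Lambda(1+t)2^{-t/(d+2)}n\le C\Lambda2^{-\gamma j}n.
\end{equation}

For $j\ge1$, only points of $D_{j-1}$ perform step $j$ or take part in the construction of skylines at level $j$. Each such point $x$ accounts for time $O(\lg^{\omega-1}N_j(x))$. The remaining work is done inside cells, or is bounded by a constant per cube. The total time is thus at most
\begin{equation}\label{eq:total}
Cn+C\sum_{x\in\X}\lg^\omega N_0(x)+C\sum_{j=1}^q\ \sum_{x\in D_{j-1}}\lg^{\omega-1}N_j(x).
\end{equation}

It remains to control crowded cubes. Let $\sigma\ge j$ be an integer. At most $n2^{-(d+1)\sigma}$ cubes of level $j$ hold more than $2^{(d+1)\sigma}$ points, and together these cubes consist of at most $2^{-\sigma}m^d$ cells. By \eqref{eq:spread} with $t=0$,
\[
\#\{x\in\X:N_j(x)>2^{(d+1)\sigma}\}\le\Lambda2^{-\gamma\sigma}n.
\]
Let $D\subset\X$, let $1\le b\le\omega$, and let $s\ge\max\{j,1\}$ be an integer. Grouping the points according to the size of $N_j(x)$, we obtain
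\begin{equation}\label{eq:logs}
\sum_{x\in D}\lg^bN_j(x)\le Cs^b|D|+C\sum_{\sigma\ge s}\sigma^b\Lambda2^{-\gamma\sigma}n
\le Cs^b\big(|D|+\Lambda2^{-\gamma s}n\big).
\end{equation}

Set $j_0=\lceil\gamma^{-1}\log_2(2\Lambda)\rceil$, and apply \eqref{eq:logs} to \eqref{eq:total} with $s=\max\{j,j_0\}$. Level $0$ contributes at most $Cj_0^\omega n$. Each level $1\le j\le j_0$ contributes at most $Cj_0^{\omega-1}n$. By \eqref{eq:active}, each level $j>j_0$ contributes at most $Cj^{\omega-1}2^{-\gamma(j-j_0)}n$. The sum is at most $Cj_0^\omega n$, as required.
\end{proof}

We can now state the general bound.

\begin{theorem}\label{thm:det}
Let $\X\subset[0,1)^d$ be a set of $n$ points, no two sharing a coordinate, with $\ell$ fronts and collision number $\kappa$. Given only the $d$ coordinate orders of $\X$, the equalized sweep computes all its Pareto fronts in time at most
\[
Cn\log^\omega\big(2+\kappa+\ell n^{-1/d}\big).
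\]
\end{theorem}

\begin{proof}
The equalized points and their cells are found from the orders in time $O(n)$. The set $\bar\X$ has $\ell$ fronts, and it is $C\sqrt\kappa$-spread by Lemma~\ref{lem:spread}. Apply Proposition~\ref{prop:time} and use $m\ge n^{1/d}$.
\end{proof}

The algorithm sees only the orders. We may therefore compute $\kappa$ after any increasing changes of the individual coordinates, and the algorithm need not know them. Since $\kappa,\ell\le n$, the time never exceeds $O(n\log^\omega n)$. If no brick holds more than $K$ points, then $\kappa\le K$ and $\ell\le dKm$, because a chain meets at most $dm$ cells. For fixed $K$ such inputs are sorted in linear time, with no randomness involved.

\section{Fast exact non-dominated sorting}\label{sec:fast}

Let $X_1,\dots,X_n$ be random points in $\R^d$. Throughout this section $\phi\ge1$, and $\nu=\nu_1\otimes\dots\otimes\nu_d$ is a product of probability measures on $\R$ without atoms. The main case is Lebesgue measure on $[0,1]^d$. We use the following hypothesis.

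\begin{itemize}
\item[(H)] For every $k\ge1$ and every Borel set $E\subset(\R^d)^k$,
\[
\sum_{j_1,\dots,j_k\text{ distinct}}\P\big((X_{j_1},\dots,X_{j_k})\in E\big)\le(\phi n)^k\,\nu^{\otimes k}(E).
\]
\end{itemize}

Three examples show its scope.

First, (H) holds if the points are independent and the average of their laws is at most $\phi\nu$. This covers every bounded density on a cube. It also covers every finite mixture of nondegenerate Gaussians, on taking $\nu_i$ with distribution function $\frac12+\frac{s}{2(1+|s|)}$. The points may have different densities, chosen by an adversary, as in smoothed analysis~\cite{st,bv}.

Second, (H) holds if the conditional law of each $X_j$ given $X_1,\dots,X_{j-1}$ is at most $\phi\nu$. Indeed, conditioning successively shows that any $k$ of the points have joint law at most $\phi^k\nu^{\otimes k}$.

Third, if $gn$ points satisfy (H) and $n$ of them are selected by an arbitrary rule, then the selected points satisfy (H) with $g\phi$ in place of $\phi$. This describes an evolutionary algorithm that has generated $gn$ objective vectors, each with conditional law at most $\phi\nu$, and must sort $n$ survivors.

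\begin{theorem}\label{thm:random}
Let $X_1,\dots,X_n$ satisfy (H). Given the coordinate orders, and without knowing $\phi$ or $\nu$, the equalized sweep computes the exact Pareto fronts in a time $T$ that satisfies
\begin{equation}\label{eq:main}
\E T\le Cn\log^\omega(2\phi),\qquad
\P\Big(T>Cn\big(\log(2\phi)+s\big)^\omega\Big)\le e^{-s}\quad(s\ge0).
\end{equation}
Suppose also that integer parts are available, and that $\nu$ is Lebesgue measure on $[0,1]^d$ or, more generally, that the distribution functions of the $\nu_i$ can be evaluated at unit cost. Then \eqref{eq:main} holds with the time needed to find the orders included in $T$.
\end{theorem}

\begin{proof}
Apply the distribution function of $\nu_i$ to coordinate $i$. The new points satisfy (H) with Lebesgue measure. Almost surely they lie in $[0,1)^d$ and share no coordinates, so they have the same orders as the original points. We may thus assume that $\nu$ is Lebesgue measure.

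By (H) with $k=2$,
\[
\E\sum_{B\in\G_{i,t}}|\X\cap B|^2\le n+m^d(\phi n)^2m^{-2d}\le2\phi^2n.
\]
Bounding the maximum in \eqref{eq:kappa} by a sum gives $\E\kappa\le C\phi^2$.

For the number of fronts we use the usual first moment bound. The increasing $k$-tuples in $[0,1]^d$ have volume $(k!)^{-d}$, so
\[
\P(\ell\ge k)\le\frac{(\phi n)^k}{(k!)^d}\le\Big(\frac{e(\phi n)^{1/d}}{k}\Big)^{dk}.
\]
This is at most $2^{-dk}$ when $k\ge2e(\phi n)^{1/d}$. Hence $\E\ell\le C(\phi n)^{1/d}$.

The variable $Z=2+\kappa+\ell n^{-1/d}$ therefore has mean at most $C\phi^2$. By Markov's inequality, $\log Z$ exceeds $\log(C\phi^2)+s$ with probability at most $e^{-s}$. Theorem~\ref{thm:det} gives the tail bound in \eqref{eq:main}, and integrating it gives the bound on $\E T$.

To sort one coordinate, distribute its values among $n$ equal intervals and use merge sort in each. If interval $I$ receives $n_I$ values, concavity of $\lg$ bounds the time by
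\[
Cn+C\sum_In_I\lg n_I\le Cn\lg\Big(\frac1n\sum_In_I^2\Big).
\]
By (H) with $k=2$, the argument of the last logarithm has mean at most $2\phi^2$. Adding these $d$ quantities to $Z$ proves the final assertion.
\end{proof}

Hypothesis (H) interpolates between random and arbitrary inputs. Any prescribed coordinate orders are produced by independent points that are uniform on $n$ suitable disjoint cubes of side $1/n$, and then (H) holds with $\phi=n^{d-1}$. For $d\ge3$, the bound \eqref{eq:main} thus runs from $O(n)$ for bounded $\phi$ to the classical $O(n\log^{d-1}n)$.

\subsection{Sorting with comparisons alone}

Linear time is plainly optimal. Without integer parts, we can find the orders by merge sort, and for fixed $\phi$ the total expected time is then $O(n\log n)$ in every fixed dimension. An entropy argument shows that this order is optimal too.

\begin{proposition}\label{prop:lower}
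Let $X_1,\dots,X_n$ be independent samples from a density at most $\phi$ on $[0,1]^d$. An algorithm that accesses the data only through tests with two outcomes, and returns all ranks correctly almost surely, makes at least $\frac1{2d}n\log_2n-Cn\log(2\phi)$ tests in expectation.
\end{proposition}

\begin{proof}
The expected number of tests is at least the entropy of $(r(X_1),\dots,r(X_n))$. Let $w$ be the size of the largest front. Given the sizes of all fronts, exchangeability makes the rank vector uniform on a set of cardinality
\[
\frac{n!}{\prod_k|\F_k|!}\ge\Big(\frac n{ew}\Big)^n.
\]
The cells form at most $dm^{d-1}$ diagonals in the direction $(1,\dots,1)$, and a front meets at most one cell on each. By \eqref{eq:cs} with $t=0$ and $\theta=d/m$, we have $w\le C\sqrt\kappa\,n^{1-1/(2d)}$. The entropy is therefore at least
\[
n\Big(\frac1{2d}\log_2n-\frac12\E\log_2\kappa-C\Big).
\]
Jensen's inequality and $\E\kappa\le C\phi^2$ complete the proof.
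\end{proof}

\subsection{Ranking new samples}

Once (P) has been solved, PDE-based ranking assigns an approximate depth to a new sample in constant time. The stored skylines give the exact depth in constant expected time.

\begin{theorem}\label{thm:query}
Let $X_1,\dots,X_n,Y$ be independent samples from a density at most $\phi$ on $[0,1]^d$, and suppose that integer parts are available. After preprocessing $X_1,\dots,X_n$ in expected time $O(n)$, one can compute $u_n(Y)$ exactly in expected time $O(1)$. The constants depend only on $d$ and $\phi$, and the expectation is over all $n+1$ samples.
\end{theorem}

\begin{proof}
In this proof $C$ may depend on $\phi$. Run Algorithm~\ref{alg:sweep} on $\X=\{X_1,\dots,X_n\}$ without equalization. This takes expected time $O(n)$, by Lemma~\ref{lem:spread}, Proposition~\ref{prop:time} and the bounds on $\E\kappa$ and $\E\ell$ above. Almost surely $u_n(Y)=v(Y)$. We find the starting value \eqref{eq:start} by scanning the cell of $Y$, which holds at most $\phi$ points of $\X$ in expectation, and then run the search at $Y$.

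Fix $i$ and $t$, and consider the brick of $\G_{i,t}$ containing $Y$. Since $Y$ is independent of $\X$, Lemma~\ref{lem:bad} shows that its lower section fails to be flat with probability at most $\phi(d-1)2^{-t}\E\ell/m\le C2^{-t}$.

If no earlier brick on its skew diagonal is occupied, then this brick is the first one on the diagonal that meets $\X\cup\{Y\}$. There are at most $d2^{-t}m^d$ such first bricks. By the Cauchy--Schwarz inequality, they hold at most $C2^{-t/2}n$ of the $n+1$ samples in expectation. By exchangeability, $Y$ lies in one of them with probability at most $C2^{-t/2}$.

Now apply Lemma~\ref{lem:local}(i) with $t=\lfloor(j-1)/(2d-1)\rfloor$. It shows that step $j$ is performed with probability at most $C2^{-j/(4d-2)}$. That step costs at most $C\lg^{\omega-1}|\X\cap Q_j(Y)|$. Since $\E|\X\cap Q_j(Y)|\le\phi2^{dj}$, Markov's inequality shows that this cost has second moment at most $Cj^{2\omega-2}$. By the Cauchy--Schwarz inequality, the expected time of the search is at most
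\[
C\sum_{j\ge1}j^{\omega-1}2^{-j/(8d-4)}<\infty.\qedhere
\]
\end{proof}

\subsection{Application in anomaly detection}

In Pareto depth analysis~\cite{hsiao}, objects $Y_1,\dots,Y_M$ are compared by a symmetric measurable function $c$ with values in $\R^d$, whose components are dissimilarity criteria. The points to be sorted are the $n=\binom M2$ \emph{dyads} $c(Y_a,Y_b)$. This is the application studied numerically in~\cite{ceh2}. Dyads need not satisfy (H), because the dissimilarities among a few objects may obey exact relations. Theorem~\ref{thm:det} still applies.

\begin{theorem}\label{thm:dyads}
Let $Y_1,\dots,Y_M$ be independent and identically distributed, with $M\ge3$. Suppose that the law of $c(y,Y_1)$ is at most $\phi\nu$ for almost every $y$ under the law of $Y_1$. Then all conclusions of Theorem~\ref{thm:random} hold for the $n=\binom M2$ dyads.
\end{theorem}

\begin{proof}
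Two distinct dyads are either independent or conditionally independent given their common object. Their joint law is therefore at most $\phi^2\nu^{\otimes2}$. As before, we may assume that $\nu$ is Lebesgue measure, and the estimates for $\kappa$ and for sorting the coordinates remain valid. It suffices to prove that $\E\ell\le C\phi^9n^{1/d}$.

Partition $[0,1)^d$ into $L^d$ equal cubical boxes, where $L=\lceil M^{3/(2d)}\rceil$. Dyads that share an object are conditionally independent given that object. So the probability that some box contains nine dyads with a common object is at most
\[
L^dM^{10}(\phi L^{-d})^9\le\phi^9M^{-2}.
\]
Put $k=\lceil2e(\phi n)^{1/d}/L\rceil$, so that $k\ge M^{1/(2d)}/C$. Dyads formed from disjoint pairs of objects are independent. So the probability that some box contains a chain of $k$ such dyads is at most
\[
L^d\,\frac{(\phi nL^{-d})^k}{(k!)^d}\le L^d2^{-dk}\le CM^{-2}.
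\]

Suppose that neither event occurs. Then each dyad shares an object with at most $14$ others in its box. From a chain inside one box we can greedily select at least one fifteenth of the dyads so that no two share an object. Such a chain therefore has fewer than $15k$ elements. Any chain meets at most $dL$ boxes, so $\ell\le15dLk\le C(\phi n)^{1/d}$. The two exceptional events contribute at most $Cn\phi^9M^{-2}\le C\phi^9$ to $\E\ell$.
\end{proof}

For example, let the objects have a density at most $\phi_0$ on $[0,1]^d$, and let $c_i(y,y')=|y_i-y_i'|$. The hypothesis holds with Lebesgue measure and $\phi=2^d\phi_0$. For fixed $\phi_0$, and with integer parts, the exact fronts are then found in expected time $O(M^2)$. This is the order of the time needed to write the dyads down.

\subsection{Discussion}

In fixed dimension and for bounded densities on a cube, exact ranks for all $n$ points have the same asymptotic cost as approximate ones. The proof needs very little of the continuum theory. It uses only that there are $O(n^{1/d})$ fronts and that the points are well spread, which is why it tolerates rough densities and dependence. PDE-based ranking keeps an advantage when only a small part of the data can be read or stored.

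We have not optimized the constants. Those given by the proof grow quickly with $d$, and we make no claim about the sample size at which an implementation would overtake existing ones. We also do not improve the worst-case bounds. Finally, an unbounded density can produce far more than $n^{1/d}$ fronts. We do not know whether the dependence on $\ell$ in Theorem~\ref{thm:det} can be removed by an algorithm that adapts the shapes of its boxes to the fronts.

\appendix
\section*{Appendix}

Let $P$ be a set of $N$ weighted points in $\R^{d-1}$. A \emph{query} at $p$ asks for the largest weight of a point $y\in P$ with $y<p$. After a change of signs, the same structures find the smallest weight of a point $z>p$. We use the following standard consequences of range trees.

\begin{lemma}\label{lem:trees}
\emph{(i)} For fixed weights, there is a structure that is built in time $O(1+N\lg^{\omega-1}N)$ and answers a query in time $O(\lg^{\omega-1}N)$.

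\emph{(ii)} There is a structure that is built in time $O(1+N\lg^{d-1}N)$, and that answers a query or raises the weight of a point of $P$ in time $O(\lg^{d-1}N)$.
\end{lemma}

\begin{proof}
(i) For $d=2$, sort $P$, store the maximum weight of every prefix, and use binary search. For $d\ge3$, use a layered range tree in $\R^{d-1}$~\cite[Section 5.6]{deberg}. It has size and construction time $O(N\lg^{d-2}N)$. In time $O(\lg^{d-2}N)$ it expresses $\{y\in P:y<p\}$ as a union of $O(\lg^{d-2}N)$ prefixes of stored arrays. Store the maximum weight of every prefix of every array.

(ii) An ordinary range tree in $\R^{d-1}$~\cite[Section 5.4]{deberg} can be built within the stated time. It expresses $\{y\in P:y<p\}$ as a union of $O(\lg^{d-1}N)$ canonical subsets, and each point belongs to $O(\lg^{d-1}N)$ canonical subsets. Both families can be listed in time $O(\lg^{d-1}N)$. Store the maximum weight of each canonical subset, and update it when a weight is raised.
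\end{proof}

\end{document}
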